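\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Ho}{\mathring{H}^2}
\newcommand{\grad}{\operatorname{grad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Identifying Minimizers for Variational Obstacle Avoidance\\ Can Require $2n$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the variational obstacle avoidance problem on a complete $n$-dimensional Riemannian manifold, a global minimizer with given boundary data is determined by $2n$ numbers: its position and velocity at one interior time. This paper shows that $2n$ cannot be lowered in general. For every $n\ge1$ we construct a smooth, compactly supported potential on Euclidean $\R^n$, and boundary data, for which no $2n-1$ continuous functions of the whole trajectory distinguish the global minimizers, even locally. The main step is a problem on the line whose global minimizers form a cross. For $n\ge2$ we also construct a real-analytic metric and potential on $S^n$ for which the global minimizers with certain boundary data contain a closed manifold of dimension $2n-3$.
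\end{abstract}

\section{Introduction}

Riemannian cubic polynomials are the critical points of the total squared covariant acceleration among curves with prescribed initial and final positions and velocities \cite{noakes, crouch}. Their second variation is governed by bi-Jacobi fields and biconjugate points \cite{camarinha}. To keep the curves away from obstacles, one adds an artificial potential to the action \cite{bloch}. The resulting functional is generally not convex, and many global minimizers may share the same boundary data. Goodman \cite[Proposition 4]{goodman} found a general restriction on such families: two global minimizers with the same position and velocity at one interior time coincide. This is a counterpart of the graph property of minimizers for first-order Lagrangians \cite{mather}. On an $n$-dimensional manifold it means that $2n$ numbers always identify a global minimizer.

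There are reasons to suspect that fewer numbers would do. The potential depends neither on time nor on velocity, so it is a function of only $n$ variables. The familiar sources of non-uniqueness also need fewer. A quadratic potential on $\R^n$ at its first resonance produces a family of dimension at most $n$. The orbit of a minimizer under the isometries which preserve the problem is a proper subset of a $(2n-1)$-sphere of initial conditions, so it embeds in $\R^{2n-1}$. In special situations much more is known. Positive solutions of a class of clamped fourth-order equations are determined by their value at the midpoint \cite{korman}, and Riemannian cubic splines through finely sampled smooth data are unique \cite{hardering}. We know of no earlier example which requires $2n$ numbers. The aim of this paper is to construct one in every dimension.

Our contributions are the following. (i) Theorem \ref{thm: cross} gives a smooth potential on the line, and boundary data, whose set of global minimizers is homeomorphic to a cross. (ii) From this we deduce the main result, Theorem \ref{thm: sharp}. For every $n\ge1$ there is a smooth, compactly supported potential on Euclidean $\R^n$ with a global minimizer near which the set of global minimizers admits no continuous injection into any manifold of dimension less than $2n$. Thus the tangent bundle in Goodman's result cannot be replaced by a manifold of lower dimension, even if the measurements use the entire trajectory and are tailored to the potential. (iii) In this example the endpoints are biconjugate with the largest possible multiplicity $2n$ along a global minimizer (Corollary \ref{cor: mult}). (iv) For $n\ge2$, Theorem \ref{thm: stiefel} gives a real-analytic metric and potential on $S^n$, and boundary data, for which every global minimizer belongs to a $(2n-3)$-dimensional manifold of global minimizers, and none is determined by its position at any one time.

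Several ingredients are classical. The effect of a potential near a turning point is described by Abel's integral equation, as in the recovery of a potential from its period function \cite[\S12]{landau}. The idea of producing an exact family of extremals by combining an integral transform with the Nash--Moser theorem comes from Guillemin's construction of Zoll surfaces \cite{guillemin} (see also \cite{amn}). The final topological step is the van Kampen--Flores argument \cite{matousek}, and the non-embedding statement behind it is known \cite{skopenkov}. What is new is the construction of a time-independent potential whose global minimizers form a branched set.

\section{Riemannian Manifolds and Tame Maps}\label{Sec: background}

Throughout, $Q$ is a complete and connected Riemannian manifold of dimension $n$, with curvature $R$ and covariant derivative $\frac{D}{dt}$ along curves. The \textit{tangent lift} of a curve $q$ is $Tq=(q,\dot q)$. Given $T>0$ and $\xi,\eta\in TQ$, we write $\Omega$ for the set of piecewise smooth $C^1$ curves $q:[0,T]\to Q$ with $Tq(0)=\xi$ and $Tq(T)=\eta$, and give it the $C^1$ topology. We write $\Ho$ for the Sobolev space of real $H^2$ functions on an interval $[-L,L]$ which vanish at $\pm L$ together with their first derivatives.

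We will use the tame calculus of Hamilton \cite{hamilton}. Spaces of smooth functions on compact intervals and boxes are graded by the $C^N$ norms $\|\cdot\|_N$. A map $P$ between finite products of such spaces and copies of $\R$ is \textit{tame} if it is continuous and, near each point,
$$\|P(w)\|_N\le C_N(1+\|w\|_{N+d})\quad\text{for all }N,$$
with $d$ independent of $N$. It is \textit{smooth tame} if it is smooth and all of its derivatives are tame. Composites of smooth tame maps are smooth tame. So are multiplication, differentiation, restriction, integration in one variable, composition of functions and inversion of diffeomorphisms \cite[Part II, \S2]{hamilton}.

Two consequences will be needed. In both, the data are given on slightly larger boxes than the solution requires. First, the solution $\nu(z)$ of a finite-dimensional equation $G(z,\nu)=0$ with $\partial_\nu G$ invertible is a smooth tame function of $G$, since it is obtained by inverting $(z,\nu)\mapsto(z,G(z,\nu))$. Second, the flow of an ordinary differential equation over a compact time interval is a smooth tame function of the vector field. Indeed, the tame estimate follows from the estimate for compositions and Gronwall's inequality. The derivative with respect to the vector field is given by variation of constants, so it is built from the flow by the operations above, and induction covers the higher derivatives.

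\begin{theorem}[{\cite[Theorems II.3.1.1 and III.1.1.3]{hamilton}}]\label{thm: NM}
Consider finite products of copies of $\R$ and of spaces of smooth functions on compact intervals.
\begin{enumerate}
\item[(a)] If a smooth tame family of linear maps is invertible and the family of inverses is tame, then the family of inverses is smooth tame.
\item[(b)] If $P$ is smooth tame on an open set and its derivative has a smooth tame family of right inverses there, then $P$ is locally surjective: the image of every neighborhood of a point $w$ contains a neighborhood of $P(w)$.
\end{enumerate}
\end{theorem}

\section{The Set of Global Minimizers in the Variational Obstacle Avoidance Problem}

Let $V:Q\to\R$ be a smooth non-negative function, the \textit{artificial potential}.

\vspace{.2cm}
\textbf{Variational obstacle avoidance problem:} Minimize, over $q\in\Omega$, the action
\begin{equation}\label{J}
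J(q)=\int_0^T\Big(\frac12\Big\|\frac{D}{dt}\dot q\Big\|^2+V(q)\Big)dt.
\end{equation}

We denote the set of global minimizers by $\M\subset\Omega$ and the minimal action by $J_{\min}$. The set $\M$ is non-empty, and its elements are smooth \textit{modified cubic polynomials}, that is, solutions of
\begin{equation}\label{EL}
\frac{D^3\dot q}{dt^3}+R\Big(\frac{D\dot q}{dt},\dot q\Big)\dot q+\grad V(q)=0
\end{equation}
(see \cite{bloch} and \cite[Proposition 1 and Theorem 3.10]{goodman}). Replacing $q(t)$ by $q(\lambda t+c)$ and $V$ by $\lambda^4V$, with $\lambda>0$, multiplies the action by $\lambda^3$. We may therefore construct examples on any convenient time interval.

\begin{definition}
We say that $k$ measurements determine the global minimizers if there is a continuous injective map $\Phi:\M\to\R^k$.
\end{definition}

The map $\Phi$ may depend on the whole curve, on $V$ and on the boundary data. The following upper bound is Goodman's \cite[Proposition 4]{goodman}. We recall the argument.

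\begin{proposition}\label{prop: upper}
For each $\tau\in(0,T)$, the map $q\mapsto Tq(\tau)$ is injective on $\M$. In particular, $2n$ measurements determine the global minimizers.
\end{proposition}

\textit{Proof:} If two global minimizers have the same tangent lift at $\tau$, exchange their parts after $\tau$. The two new curves lie in $\Omega$ and their actions add up to $2J_{\min}$, so both are minimizers and hence smooth. The original curves therefore have the same initial conditions for \eqref{EL} at $\tau$, and they coincide. Since $\int\|\frac{D}{dt}\dot q\|^2\le2J_{\min}$ on $\M$, we have $Tq(\tau)\to\xi$ uniformly on $\M$ as $\tau\to0$. For small $\tau$ the map thus takes values in one chart of $TQ$. $\hfill\square$

\vspace{.2cm}
To prove that this is sharp we first work on $Q=\R$. We perturb a convex potential near the turning values of its unique minimizer. In a scaling limit, each perturbation acts on nearby curves as a nonlinear spring attached at the turning time, with a force law of our choice. Springs at three times create a plane of degenerate directions, and springs at two more times single out a cross in that plane. Theorem \ref{thm: NM} then removes the errors along the cross exactly.

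\subsection{Turning points as springs}

We use the time interval $[-L,L]$ and start from the potential $2x^2$. Its action is $\frac12I_0(x,x)$, where
$$I_0(x,y)=\int_{-L}^L(\ddot x\ddot y+4xy)\,dt.$$
We abbreviate $I_0(y,y)$ to $I_0(y)$, and likewise for other bilinear forms. The even function
$$\bar x(t)=\sinh t\,\sin t$$
solves $x^{(4)}+4x=0$, and we take the boundary data to be those of $\bar x$. Its critical points, or \textit{turning times}, are $0$ and $\pm t_k$ for $k\ge1$, where $t_k\in(k\pi-\frac\pi4,k\pi)$ and $\tan t_k=-\tanh t_k$. They are non-degenerate because $\ddot{\bar x}=2\cosh t\cos t$. The numbers
$$|\bar x(t_k)|=\sinh t_k\tanh t_k\,(1+\tanh^2t_k)^{-1/2}$$
are positive and strictly increasing. Hence different non-negative turning times give different values of $\bar x$.

\begin{lemma}\label{lemma: kernel}
There are turning times $0=\tau_0<\tau_1=t_1<\tau_2$, a number $L>\tau_2$ with $\bar x(L)\ne\bar x(\tau_i)$ for $i=0,1,2$, and constants $\kappa_0,\kappa_1<0$ such that
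$$I_1(y)=I_0(y)+\kappa_0\,y(0)^2+\kappa_1\big(y(\tau_1)^2+y(-\tau_1)^2\big)$$
is positive semidefinite on $\Ho$ with a two-dimensional kernel. The kernel has a linear parametrization $z=(z_1,z_2)\mapsto y_z$ such that $y_{(z_1,z_2)}(-t)=y_{(z_2,z_1)}(t)$ and
$$y_z(0)=-\gamma(z_1+z_2),\qquad y_z(\tau_1)=z_1,\qquad y_z(\tau_2)=az_1+bz_2,$$
where $\gamma ab(a-b)\ne0$.
\end{lemma}

\textit{Proof:} Define $G(\cdot,s)\in\Ho$ by $I_0(G(\cdot,s),y)=8y(s)$ for all $y\in\Ho$, and put
$$\beta=\frac{G(-t_1,t_1)}{G(-t_1,0)},\qquad\psi=G(\cdot,t_1)-\beta G(\cdot,0),\qquad\kappa_0=\frac{8\beta}{\psi(0)},\qquad\kappa_1=-\frac{8}{\psi(t_1)}.$$
We first evaluate these quantities for $L=\infty$. Then $G(t,s)=g(t-s)$, where $g(t)=e^{-|t|}(\cos t+\sin|t|)$. Write $\theta=\tanh t_1\in(\frac12,1)$. We have
$$g_1:=g(t_1)=e^{-t_1}(1-\theta)\cos t_1\ne0,\qquad g_2:=g(2t_1)=e^{-2t_1}\frac{1-2\theta-\theta^2}{1+\theta^2}<0.$$
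It follows that $\beta=g_2/g_1$, that $\psi(t_1)=1-g_2>0$, and that $\psi(0)=(g_1^2-g_2)/g_1\neq0$. So all the denominators are non-zero, $\kappa_0=8g_2/(g_1^2-g_2)$, and
\begin{equation}\label{signs}
\kappa_1<0,\qquad-8<\kappa_0G(0,0)<0.
\end{equation}

For $t\ge t_1$, each of $\psi(t)$, $\psi(-t)$ and $\psi(t)-\psi(-t)$ has the form $e^{-t}(C\cos t+C'\sin t)$. None is identically zero: the first and third are non-zero at $t_1$, while the second has this form for all $t\ge0$ and is non-zero at $0$. The numbers $\tan t_k$ are distinct, so each of the three functions vanishes at no more than one $t_k$. Choose $\tau_2=t_k$, with $k\ge2$, where none vanishes.

For finite $L$, the function $G(\cdot,s)$ is the $I_0$-orthogonal projection of $g(\cdot-s)$ onto $\Ho\subset H^2(\R)$. It therefore converges uniformly to $g(\cdot-s)$ as $L\to\infty$. Hence \eqref{signs} and all the non-vanishing statements persist for large $L$. Fix such an $L$ with $\bar x(L)\ne\bar x(\tau_i)$ for $i=0,1,2$.

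By construction $\psi(-t_1)=0$ and $I_1(\psi,y)=0$ for all $y$. By symmetry $\psi(-t)$ is also in the kernel. These two functions span a complement of $\{y:y(\pm t_1)=0\}$. On that subspace, the Cauchy--Schwarz inequality $8y(0)^2\le G(0,0)I_0(y)$ gives
$$I_1(y)\ge\big(1+\tfrac18\kappa_0G(0,0)\big)I_0(y),$$
and the coefficient is positive by \eqref{signs}. The lemma follows with $y_z(t)=(z_1\psi(t)+z_2\psi(-t))/\psi(t_1)$. $\hfill\square$

\vspace{.2cm}
For $i=0,1,2$, put $\tau_{-i}=-\tau_i$ and $c_i=\bar x(\tau_i)$, and write $\ddot{\bar x}(\tau_i)=-2e_i\alpha_i^2$ with $e_i=\pm1$ and $\alpha_i>0$. Apart from $\pm\tau_i$, the curve $\bar x$ meets the level $c_i$ at finitely many times, all interior, and with non-zero velocity. We call these \textit{crossing times}. For $|j|\le2$ set $\ell_j(z)=e_{|j|}y_z(\tau_j)$. Since $e_0=-1$ and $e_1=1$,
$$\ell_0=\gamma(z_1+z_2),\quad\ell_1=z_1,\quad\ell_{-1}=z_2,\quad\ell_2=e_2(az_1+bz_2),\quad\ell_{-2}=e_2(bz_1+az_2).$$

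For $\epsilon>0$ and a triple $U=(U_0,U_1,U_2)$ of compactly supported smooth functions, consider the potential
\begin{equation}\label{V}
V_{\epsilon,U}(x)=2x^2+\epsilon^3\sum_{i=0}^2\alpha_i\,U_i\Big(\frac{e_i(x-c_i)}{\epsilon^2}\Big).
\end{equation}
It is bounded below, and we will make it non-negative at the end by adding a constant. For $y\in\Ho$, the action of $x=\bar x+\epsilon^2y$ is $\frac12I_0(\bar x)+\epsilon^4E_{\epsilon,U}(y)$, where
\begin{equation}\label{E}
E_{\epsilon,U}(y)=\frac12I_0(y)+\sum_{i=0}^2\frac{\alpha_i}{\epsilon}\int_{-L}^LU_i\Big(\frac{e_i(\bar x-c_i)}{\epsilon^2}+e_iy\Big)dt.
\end{equation}
Minimizers of $E_{\epsilon,U}$ in $\Ho$ exist by the direct method and are smooth. They therefore correspond exactly to the elements of $\M$. The limit as $\epsilon\to0$ involves the \textit{Abel transform} $\A$, defined on smooth functions which vanish near $-\infty$:
$$\A u(s)=\int_\R u(s-\sigma^2)\,d\sigma,\qquad E_{0,U}(y):=\frac12I_0(y)+\sum_{|j|\le2}(\A U_{|j|})\big(e_{|j|}y(\tau_j)\big).$$

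\begin{lemma}\label{lemma: limit}
Let $U$ range over a $C^1$-bounded set of triples supported in a fixed compact interval. As $\epsilon\to0$, uniformly in $U$:
\begin{enumerate}
\item[(a)] $E_{\epsilon,U}=E_{0,U}+O(\epsilon)$ uniformly on bounded subsets of $\Ho$;
\item[(b)] the minimizers of $E_{\epsilon,U}$ remain bounded in $\Ho$.
\end{enumerate}
\end{lemma}

\textit{Proof:} (a) Bounded subsets of $\Ho$ are bounded in $C^1$. The $i$th integrand in \eqref{E} therefore vanishes unless $|\bar x-c_i|\le C\epsilon^2$. This requires $t$ to be within $O(\epsilon)$ of $\pm\tau_i$, or within $O(\epsilon^2)$ of a crossing time. The crossing times contribute $O(\epsilon)$ to \eqref{E}. Near $\tau_j$, with $|j|=i$, substitute $t=\tau_j+\epsilon\sigma/\alpha_i$. Then $\alpha_i\epsilon^{-1}dt=d\sigma$, the range of $\sigma$ is bounded, and the argument of $U_i$ is $e_iy(\tau_j)-\sigma^2+O(\epsilon)$. This gives (a).

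(b) A minimizer $y$ satisfies $E_{\epsilon,U}(y)\le E_{\epsilon,U}(0)\le C$, and the sum in \eqref{E} is always $O(\epsilon^{-1})$. Hence $I_0(y)=O(\epsilon^{-1})$, and $x=\bar x+\epsilon^2y$ satisfies $\|x-\bar x\|_{C^1}=O(\epsilon^{3/2})$. The $i$th integrand is supported where $x$ lies in a band $|x-c_i|\le C\epsilon^2$. For small $\epsilon$, this happens only in small fixed neighborhoods of the times at which $\bar x=c_i$. Remove the intervals $|t\pm\tau_i|<\epsilon$ from these neighborhoods. A bounded number of intervals remain, and on each of them $|\dot x|\ge c\epsilon$ for a fixed $c>0$. So $x$ spends a total time $O(\epsilon)$ in the band. The sum in \eqref{E} is thus $O(1)$, and so is $I_0(y)$. $\hfill\square$

\vspace{.2cm}
We now choose the springs. Polar coordinates give $\A\A u'=\pi u$, so $\A$ has the inverse $\A^{-1}u=\pi^{-1}\A u'$. If $u$ has compact support, then for large $s$
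$$\A^{-1}u(s)=\frac1\pi\int u'(\rho)(s-\rho)^{-1/2}d\rho=O(s^{-3/2}).$$
In that case $\A|\A^{-1}u|\le2\|\A^{-1}u\|_{L^\infty}+\|\A^{-1}u\|_{L^1}<\infty$.

Let $\Delta=[-2,2]^2$, and fix $r$ with $|\ell_j|<r$ on $\Delta$ for all $j$. Let $\chi:\R\to[0,1]$ be smooth and even, with support in $(-2r,2r)$, and equal to $1$ exactly on $[-r,r]$. Put $\kappa_2=0$ and $p_i(s)=\frac12\kappa_is^2\chi(s)$. Since $\kappa_i\le0$,
\begin{equation}\label{Estar}
E_*(y):=\frac12I_0(y)+\sum_{|j|\le2}p_{|j|}(y(\tau_j))\ \ge\ \frac12I_1(y)\ \ge\ 0.
\end{equation}
We have $E_*(y_z)=0$ for $z\in\Delta$. Conversely, as $\kappa_1<0$, every zero of $E_*$ is of the form $y_z$ with $z\in[-r,r]^2$.

Let $\omega$ be a smooth function which vanishes on $[-\frac12,\frac12]$ and is positive elsewhere. Define
$$\varphi(z)=z_1^2z_2^2+\omega(z_1)+\omega(z_2),\qquad\X=\varphi^{-1}(0)=\{z:z_1z_2=0,\ |z|\le\tfrac12\}.$$
We call $\X$ the \textit{cross}. Expanding the fourth powers, we find a constant $C$ with
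$$\ell_2^4+\ell_{-2}^4-ab(a^2+b^2)\gamma^{-4}\ell_0^4-C(\ell_1^4+\ell_{-1}^4)=-6ab(a-b)^2z_1^2z_2^2.$$
The coefficient on the right is non-zero by Lemma \ref{lemma: kernel}. Hence there are $\varphi_0,\varphi_1,\varphi_2\in C_c^\infty(\R)$ such that
\begin{equation}\label{ridge}
\sum_{|j|\le2}\varphi_{|j|}(\ell_j(z))=\varphi(z)\qquad\text{for }z\in[-r,r]^2.
\end{equation}

Put $C_*=\sum_{|j|\le2}\sup\A|\A^{-1}p_{|j|}|$. Choose $M>2r$ so large that $\frac12I_0(y)\le C_*+1$ implies $\|y\|_{L^\infty}<M$. Let $\chi_M:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,M]$ and to $0$ on $[M+1,\infty)$. Our remaining parameters are a small number $\mu$ and a pair
$$w=(w_0,w_1)\in W:=C^\infty([-2r,2r])^2.$$
With the convention $w_2=0$, we set
\begin{equation}\label{U}
\epsilon=\mu^2,\qquad U_i(\mu,w)=\chi_M\,\A^{-1}\big(p_i+\mu\varphi_i+\mu\chi w_i\big).
\end{equation}
These functions are supported in a fixed compact interval, and $U(\mu,w)$ is smooth tame. The triple $U^*=U(0,w)$ does not depend on $w$. Since $\A u(s)$ depends only on the values of $u$ on $(-\infty,s]$,
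\begin{equation}\label{AU}
\A U_i(\mu,w)=p_i+\mu\varphi_i+\mu\chi w_i\qquad\text{on }(-\infty,M].
\end{equation}

\begin{lemma}\label{lemma: localize}
Let $\mu_k\downarrow0$, let $w^k\to0$ in $W$, and let $y^k$ minimize $E^k:=E_{\mu_k^2,U(\mu_k,w^k)}$. Then a subsequence of $(y^k)$ converges in $C^1$ to $y_z$ for some $z\in\X$.
\end{lemma}

\textit{Proof:} By Lemma \ref{lemma: limit}(b), a subsequence converges to some $y$, weakly in $\Ho$ and strongly in $C^1$. By Lemma \ref{lemma: limit}(a), \eqref{ridge} and \eqref{AU}, we have $E^k(y^k)\le E^k(0)=o(\mu_k)$. Also $\A U_i(\mu_k,w^k)\to\A U_i^*$ uniformly, and $|\A U_i^*|\le\A|\A^{-1}p_i|$. Lemma \ref{lemma: limit}(a) therefore gives $\frac12I_0(y^k)\le C_*+1$ for large $k$. So $\|y^k\|_{L^\infty}<M$, and \eqref{AU} applies to give
$$E_*(y^k)+\mu_k\sum_{|j|\le2}\varphi_{|j|}\big(e_{|j|}y^k(\tau_j)\big)\le o(\mu_k).$$
Weak lower semicontinuity yields $E_*(y)=0$, so $y=y_z$ with $z\in[-r,r]^2$. Now drop the non-negative term $E_*(y^k)$, divide by $\mu_k$ and use \eqref{ridge}. We obtain $\varphi(z)\le0$, that is, $z\in\X$. $\hfill\square$

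\subsection{A cross of global minimizers of $J$}

Lemma \ref{lemma: localize} only places the minimizers near the cross. We will choose $w$ so that the entire cross is realized. The first step is to reduce the action to a function of $z\in\Delta$ which is smooth up to $\epsilon=0$.

Fix a large constant $\Sigma$. Around each turning time $\tau_j$, $|j|\le2$, and each crossing time $t_c$, introduce a \textit{window}
$$t=\tau_j+\epsilon\sigma/\alpha_{|j|}\qquad\text{or}\qquad t=t_c+\epsilon^2\sigma,\qquad|\sigma|\le\Sigma.$$
We take $\Sigma$ so large that $(\Sigma-1)^2>3r$ and that, for small $\epsilon$, the integrands involving $U$ in \eqref{E} are supported in the parts $|\sigma|\le\Sigma-1$ of the windows whenever
\begin{equation}\label{supbound}
\|y\|_{L^\infty}\le1+\max_{z\in\Delta}\|y_z\|_{L^\infty}.
\end{equation}
In a window at the level $c_i$, the argument of $U_i$ is
$$\zeta=e_i(\bar x(t)-c_i)/\epsilon^2+e_iy.$$
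By Taylor's formula the first summand is smooth in $(\epsilon,\sigma)$ across $\epsilon=0$. At $\epsilon=0$ it equals $-\sigma^2$ in a turning window, and $e_i\dot{\bar x}(t_c)\sigma$ in a crossing window.

Write $y^{(4)}+4y=0$ as $\dot Y=\mathsf BY$ for $Y=(y,\dot y,\ddot y,y^{(3)})$, and let $\mathbf e=(0,0,0,1)$. Under \eqref{supbound}, the Euler--Lagrange equation of \eqref{E} is $\dot Y=\mathsf BY$ outside the windows. In the turning and crossing windows it is, respectively,
\begin{equation}\label{windows}
\frac{dY}{d\sigma}=\frac{\epsilon}{\alpha_i}\mathsf BY-e_iU_i'(\zeta)\,\mathbf e,\qquad\frac{dY}{d\sigma}=\epsilon^2\mathsf BY-\epsilon\alpha_ie_iU_i'(\zeta)\,\mathbf e.
\end{equation}
These systems, and the lengths of the intervals between the windows, are smooth across $\epsilon=0$. At $\epsilon=0$ a crossing window has no effect, while a turning window changes $y^{(3)}$ by $-e_i(\A U_i)'(e_iy(\tau_j))$. If $U=U^*$ and $|y(\tau_j)|<r$, this jump is $-\kappa_iy(\tau_j)$, and we recover the Euler--Lagrange equation of $I_1$.

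Choose $\tau_*$ near $\tau_1$ such that $\bar x(\tau_*)\notin\{c_0,c_1,c_2\}$ and $z\mapsto(y_z(\tau_*),y_z(-\tau_*))$ is invertible. For $\nu\in\R^4$, solve the equations above starting from $Y(-L)=(0,0,\nu_1,\nu_2)$, and add jumps $\nu_3$ and $\nu_4$ to $y^{(3)}$ at $-\tau_*$ and $\tau_*$. We impose the four conditions
\begin{equation}\label{shoot}
y(L)=\dot y(L)=0,\qquad y(\pm\tau_*)=y_z(\pm\tau_*).
\end{equation}
For $(\epsilon,U)=(0,U^*)$ and $z\in\Delta$, the function $y_z$ is a solution. Call its parameter $\nu_z$.

\begin{lemma}\label{lemma: reduce}
For $(\mu,w)$ near $(0,0)$ and $z\in\Delta$, with $\epsilon$ and $U$ given by \eqref{U}, there is a unique $\nu$ within a fixed small distance of $\nu_z$ which solves \eqref{shoot}. Denote the corresponding function by $y_{\mu,w,z}\in\Ho$. There is a smooth tame map $(\mu,w)\mapsto F(\mu,w)\in C^\infty(\Delta)$ such that
$$E_{\epsilon,U}(y_{\mu,w,z})=\mu\,F(\mu,w)(z).$$
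Each $F(\mu,w)$ is symmetric in $z_1,z_2$, and $F(0,0)=\varphi$.
\end{lemma}

\textit{Proof:} At $(0,U^*)$ the equations \eqref{shoot} are affine in $\nu$ near $\nu_z$. A solution $y$ of the corresponding homogeneous problem lies in $\Ho$ and satisfies $I_1(y)=\nu_3y(-\tau_*)+\nu_4y(\tau_*)=0$. It is thus a kernel element which vanishes at $\pm\tau_*$. So $y=0$ and $\nu=0$. The implicit function theorem therefore applies, uniformly for $z$ in a neighborhood of $\Delta$, and the solutions satisfy \eqref{supbound}.

Regard $\epsilon$ and $U$ as independent for the moment, and let $f_{\epsilon,U}(z)$ be the value of $E_{\epsilon,U}$ on the solution. Let $\zeta_j(z,\sigma)$ and $\zeta_{t_c}(z,\sigma)$ be the values of $\zeta$ along the solution in the windows. The function $f_{\epsilon,U}$ is a sum of integrals over $|\sigma|\le\Sigma$, and of quadratic forms in the values of $Y$ at the ends of the remaining intervals. All of these have coefficients which are smooth across $\epsilon=0$. By \eqref{windows} and Section \ref{Sec: background}, the functions $f_{\epsilon,U}$, $\zeta_j$ and $\zeta_{t_c}$ are smooth tame in $(\epsilon,U)$ near $(0,U^*)$.

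The solution is a critical point of $E_{\epsilon,U}$ among functions with the same values at $\pm\tau_*$. Hence only the explicit dependence on $U$ contributes to the derivative of $f$ in a direction $u=(u_0,u_1,u_2)$:
\begin{equation}\label{envelope}
\partial_Uf\,u=\sum_{|j|\le2}\int u_{|j|}(\zeta_j)\,d\sigma+\epsilon\sum_{t_c}\alpha_i\int u_i(\zeta_{t_c})\,d\sigma,
\end{equation}
where $c_i$ is the level crossed at $t_c$. This holds for $\epsilon>0$, and for $\epsilon=0$ by continuity.

Put $\tilde f(\mu,w)=f_{\mu^2,U(\mu,w)}$. Then $\tilde f(0,w)(z)=E_*(y_z)=0$. So $\tilde f=\mu F$, where $F(\mu,w)=\int_0^1\partial_\mu\tilde f(\vartheta\mu,w)\,d\vartheta$ is smooth tame. At $\mu=0$ we have $\partial_\mu\epsilon=0$ and $\zeta_j=\ell_j(z)-\sigma^2$. Thus \eqref{envelope}, \eqref{AU} and \eqref{ridge} give $F(0,0)=\varphi$. Finally, $\bar x$ is even, so $t\mapsto-t$ preserves $E_{\epsilon,U}$ and exchanges $z_1$ with $z_2$. The symmetry of $F$ follows from the uniqueness of $\nu$. $\hfill\square$

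\vspace{.2cm}
Next we describe the derivative of $F$ with respect to $w$.

\begin{lemma}\label{lemma: derivative}
For $h\in W$, let $\hat h_i(s)=\int_{-\infty}^s\chi h_i$ and $u_i=\chi_M\A^{-1}(\chi h_i)$. For $(\mu,w)$ near $(0,0)$,
\begin{equation}\label{DF}
\partial_wF(\mu,w)\,h=\sum_{|j|\le1}A_j\cdot(h_{|j|}\circ m_j)+\mathcal Sh,
\end{equation}
where $A_j,m_j\in C^\infty(\Delta)$, and $\mathcal Sh(z)$ is a finite sum of terms of the forms
$$k(z)\,\hat h_i(m_j(z)),\qquad\int k(z,\rho)\,\hat h_i(m_j(z)-\rho^2)\,d\rho,\qquad\int k(z,s)\,u_i(s)\,ds.$$
The integrals are over fixed compact intervals. The functions $A_j$, $m_j$ and all the kernels $k$ are smooth, and are smooth tame in $(\mu,w)$. At $\mu=0$ we have $A_j=1$ and $m_j=\ell_j$, and all the kernels vanish.
\end{lemma}

\textit{Proof:} The derivative is given by \eqref{envelope} with these $u_0,u_1$ and with $u_2=0$. In a crossing window we take $s=\zeta_{t_c}$ as the variable of integration. This gives a term of the third form, with a factor $\epsilon=\mu^2$.

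In a turning window, $\zeta_j$ is close to $\ell_j(z)-\sigma^2$. Let $m_j(z)$ be its maximum in $\sigma$, attained at $\sigma_j(z)$. Then $\zeta_j=m_j-\rho^2$ in the coordinate
$$\rho=(\sigma-\sigma_j)\Big(-\int_0^1(1-\vartheta)\,\partial_\sigma^2\zeta_j\big(z,\sigma_j+\vartheta(\sigma-\sigma_j)\big)\,d\vartheta\Big)^{1/2}.$$
Write $d\sigma=K(z,\rho)\,d\rho$ for $|\rho|\le\Sigma-1$. Both $m_j$ and $K$ are smooth tame, and $K=1$ at $\mu=0$. Since $|m_j|<r$, the cutoff $\chi_M$ plays no role, and $m_j-\rho^2$ lies below the support of $\chi$ when $|\rho|\ge\Sigma-1$. With $i=|j|$, the formula for $\A^{-1}$ and polar coordinates give
$$\int u_i(\zeta_j)\,d\sigma=\frac1\pi\iint(\chi h_i)'(m_j-\rho^2-s^2)K(z,\rho)\,d\rho\,ds=\int_0^{\Sigma-1}(\chi h_i)'(m_j-\rho^2)\bar K(z,\rho)\,2\rho\,d\rho,$$
where $\bar K(z,\rho)=\frac1{2\pi}\int_0^{2\pi}K(z,\rho\cos\vartheta)\,d\vartheta$ is even in $\rho$.

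The operator $\delta=(2\rho)^{-1}\partial_\rho$ preserves smooth even functions and is tame on them, since $\delta k(\rho)=\frac12\int_0^1k''(\vartheta\rho)\,d\vartheta$. Two integrations by parts turn the last integral into
$$\bar K(z,0)\,h_i(m_j)+(\delta\bar K)(z,0)\,\hat h_i(m_j)+\int_0^{\Sigma-1}\hat h_i(m_j-\rho^2)\,(\delta^2\bar K)(z,\rho)\,2\rho\,d\rho.$$
This has the required form, with $A_j=\bar K(\cdot,0)$. $\hfill\square$

\vspace{.2cm}
We want $F-\varphi$ to have zero gradient along both axes. By symmetry, one axis is enough. That amounts to two conditions on functions of one variable, which matches the two unknown functions $w_0,w_1$.

\begin{proposition}\label{prop: exact}
There are sequences $\mu_k\downarrow0$ and $w^k\to0$ in $W$ such that the gradient of $F(\mu_k,w^k)-\varphi$ vanishes at every $z\in[-1,1]^2$ with $z_1z_2=0$.
\end{proposition}

\textit{Proof:} Let $\mathcal G=C^\infty([-1,1])^2\times\R$, and define $\Pi:C^\infty(\Delta)\to\mathcal G$ by
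$$\Pi\Theta=\big(\partial_1\partial_2\Theta(\cdot,0),\ \partial_1^2\Theta(\cdot,0),\ \partial_1\Theta(0,0)\big).$$
Suppose that $\Theta$ is symmetric and $\Pi\Theta=0$. Then $\partial_2\Theta(0,0)=\partial_1\Theta(0,0)=0$, and the gradient of $\Theta$ is constant on $[-1,1]\times\{0\}$. So it vanishes there, and by symmetry on $\{0\}\times[-1,1]$ as well. Consider the smooth tame map
$$P(\mu,w)=\big(\mu,\ \Pi(F(\mu,w)-\varphi)\big),\qquad P(0,0)=(0,0).$$
It suffices to show that $P$ is locally surjective at $(0,0)$. The derivative of $P$ is triangular. By Theorem \ref{thm: NM}(b), it is therefore enough to find a smooth tame family of right inverses of $\Pi\,\partial_wF(\mu,w)$ near $(0,0)$.

For $|j|\le1$ put $\lambda_j(s)=m_j(s,0)$, $s\in[-2,2]$. At $\mu=0$ we have $\lambda_0=\gamma s$, $\lambda_1=s$ and $\lambda_{-1}=0$. Near $(0,0)$, then, $\lambda_0$ and $\lambda_1$ are diffeomorphisms onto their images, and $\theta=\lambda_1^{-1}\circ\lambda_{-1}$ satisfies
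\begin{equation}\label{contract}
|\theta|\le1,\qquad|\theta'|\le1.
\end{equation}
Let $\mathcal E$ be a linear extension operator from $C^\infty([-1,1])$ to smooth functions supported in $[-\frac32,\frac32]$ which is bounded in every $C^N$ norm \cite{seeley}. For $v=(v_0,v_1,c)\in\mathcal G$, define $h=\mathcal R(\mu,w)v\in W$ by
$$h_i''=(\mathcal Ev_i)\circ\lambda_i^{-1},\qquad h_0(0)=h_1(0)=h_0'(0)=0,\qquad h_1'(0)=c,$$
where $h_i''$ is extended by zero outside the image of $\lambda_i$. This is a smooth tame family. Let $\Lambda=\Pi\,\partial_wF\,\mathcal R:\mathcal G\to\mathcal G$. By Lemma \ref{lemma: derivative}, at $\mu=0$ it equals the invertible map
$$\Lambda_0v=(\gamma^2v_0,\ \gamma^2v_0+v_1,\ c).$$

Write $\Lambda_0^{-1}\Lambda=\mathrm{Id}+\mathcal K$. On applying $\Pi$ to \eqref{DF}, we find three kinds of terms in $\mathcal Kv$.
\begin{itemize}
\item Terms containing $h_{|j|}''(\lambda_j(s))$. For $j=0,1,-1$ this equals $v_0(s)$, $v_1(s)$ and $v_1(\theta(s))$, respectively. Their coefficients in $\mathcal K$ are smooth tame and vanish at $\mu=0$.
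\item The other terms of the two function components. Their coefficients are also smooth tame and vanish at $\mu=0$. Those of the third form in Lemma \ref{lemma: derivative} have all derivatives on the kernel, and $\|u_i\|_0\le C\|h\|_1\le C\|v\|_0$. The rest contain at most one derivative of $h$. For $N\ge1$, the $N$th derivatives of all these terms thus involve at most $N-1$ derivatives of $v$.
\item The scalar component. It is bounded by $o(1)\|v\|_0$ as $(\mu,w)\to(0,0)$, because $|h_i'(m_j(0))-h_i'(0)|\le C|m_j(0)|\,\|v\|_0$ and $m_j(0)\to0$.
\end{itemize}

When a term of the first kind is differentiated $N$ times, the $N$th derivative of $v$ is multiplied by the undifferentiated coefficient, and possibly by $(\theta')^N$. By \eqref{contract}, this factor is small uniformly in $N$. Each remaining product consists of a derivative of $v$ of some order $l<N$ and derivatives of the coefficients and of the maps being composed. By the chain rule, the tame estimates and interpolation, the latter factors together are at most $C_N(1+\|w\|_{N-l+d})$, provided $\|w\|_d\le1$. Here $d$ is fixed. So there is a single neighborhood of $(0,0)$ on which, for all $N\ge0$,
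$$\|\mathcal Kv\|_N\le\tfrac12\|v\|_N+C_N\sum_{0\le l<N}(1+\|w\|_{N-l+d})\|v\|_l.$$
In particular $\|\mathcal Kv\|_0\le\frac12\|v\|_0$. Interpolation bounds the $l$th summand by a constant times $\|v\|_N^{l/N}\big((1+\|w\|_{N+d})\|v\|_0\big)^{1-l/N}$. Young's inequality then gives
$$\|\mathcal Kv\|_N\le\tfrac34\|v\|_N+C_N'(1+\|w\|_{N+d})\|v\|_0.$$
Iterating these two estimates, we get
$$\|\mathcal K^mv\|_N\le(\tfrac34)^m\big(\|v\|_N+4C_N'(1+\|w\|_{N+d})\|v\|_0\big).$$
The Neumann series for $(\mathrm{Id}+\mathcal K)^{-1}$ thus converges locally uniformly in each norm, and its sum is continuous and tame. By Theorem \ref{thm: NM}(a), $\Lambda^{-1}$ is smooth tame. The required right inverse is $\mathcal R\Lambda^{-1}$. $\hfill\square$

\begin{theorem}\label{thm: cross}
For every $T>0$ there are a smooth potential $V\ge0$ on $\R$ and boundary data for which $\M$ is homeomorphic to the cross $\X$.
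\end{theorem}

\textit{Proof:} Take $(\mu_k,w^k)$ from Proposition \ref{prop: exact}, and write $F_k=F(\mu_k,w^k)$. On $[-1,1]^2$, the function $\Theta_k=F_k-F_k(0)-\varphi$ vanishes together with its gradient on both axes. Taylor's formula, applied in each variable, gives
$$|\Theta_k(z)|\le\tfrac14\|\partial_1^2\partial_2^2\Theta_k\|_0\,z_1^2z_2^2.$$
Since $F$ is continuous and $F(0,0)=\varphi$, we have $\Theta_k\to0$ in $C^4$. For large $k$ it follows that
$$\tfrac12\varphi\le F_k-F_k(0)\le\tfrac32\varphi\qquad\text{on }[-1,1]^2.$$
So $F_k$ attains its minimum over this square exactly on $\X$.

We claim that, for large $k$, every minimizer of the functional $E^k$ of Lemma \ref{lemma: localize} equals $y_{\mu_k,w^k,z}$ for some $z\in[-1,1]^2$. If not, that lemma provides a subsequence of exceptional minimizers $y^k$ converging in $C^1$ to $y_z$, with $z\in\X$. Define $z^k$ by $y_{z^k}(\pm\tau_*)=y^k(\pm\tau_*)$, so that $z^k\to z$. For large $k$, the function $y^k$ satisfies \eqref{supbound} and the Euler--Lagrange equation. It therefore solves \eqref{shoot} for $z^k$, with $\nu_3=\nu_4=0$. On a fixed interval beginning at $-L$ it solves $y^{(4)}+4y=0$, so its second and third derivatives at $-L$ converge to those of $y_z$. The uniqueness in Lemma \ref{lemma: reduce} gives $y^k=y_{\mu_k,w^k,z^k}$, which is a contradiction.

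Fix a large $k$. Every $y_{\mu_k,w^k,z}$ lies in $\Ho$ and has $E^k$ equal to $\mu_kF_k(z)$, with $\mu_k>0$. By the claim, the minimizers of $E^k$ are exactly those with $z\in\X$. The map $z\mapsto y_{\mu_k,w^k,z}$ is continuous, and it is injective by \eqref{shoot}. It is thus a homeomorphism of $\X$ onto the set of minimizers. Finally, add a constant to \eqref{V} to make it non-negative, and rescale time. $\hfill\square$

\subsection{Sharpness of the bound $2n$}

\begin{theorem}\label{thm: sharp}
Let $n\ge1$ and $T>0$. There are a smooth, compactly supported potential $V\ge0$ on Euclidean $\R^n$, boundary data, and a global minimizer $q_*$ with the following property. For every $C^1$ neighborhood $B$ of $q_*$, no continuous map from $B\cap\M$ to a manifold of dimension less than $2n$ is injective. In particular, $2n-1$ measurements do not determine the global minimizers.
\end{theorem}

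\textit{Proof:} Let $V_1$ be the potential of Theorem \ref{thm: cross}. Take the potential $V_1(x_1)+\dots+V_1(x_n)$, with the boundary data of that theorem in every coordinate. The action is a sum over the coordinates, so $\M$ is homeomorphic to $\X^n$. All curves in $\Omega$ with $\frac12\int|\ddot q|^2\le J_{\min}$ stay in a fixed ball. Multiply the potential by a non-negative, compactly supported smooth function equal to $1$ on that ball. Curves which leave the ball still have action greater than $J_{\min}$, so $\M$ is unchanged. Identify $\M$ with $\X^n$, and let $q_*$ correspond to the origin.

Regard $\X$ as a subset of $\C$, and define a continuous map $\Gamma$ from the closed unit disc to $\X$ by
$$\Gamma(\rho e^{\mathrm i\vartheta})=\tfrac12\,\mathrm i^k\rho\,\big|\sin\tfrac{3\vartheta}2\big|\qquad\text{for }\tfrac{2\pi k}3\le\vartheta\le\tfrac{2\pi(k+1)}3,\quad k=0,1,2.$$
It sends the three open sectors into three different arms of $\X\setminus\{0\}$, and it sends the rays between them to $0$. Two opposite non-zero points cannot lie in the same sector, and cannot both lie on these rays. Hence $\Gamma(\zeta)\ne\Gamma(-\zeta)$ for $\zeta\ne0$.

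Let $\Phi$ be a continuous map from $B\cap\M$ to a manifold of dimension less than $2n$. Let $S\subset\C^n$ be a sphere about the origin, so small that $\Gamma^n=\Gamma\times\dots\times\Gamma$ maps $S$ into $B\cap\M$ and $\Phi\circ\Gamma^n$ maps $S$ into one chart. Since $S$ has dimension $2n-1$, the Borsuk--Ulam theorem gives $\zeta\in S$ with $\Phi(\Gamma^n(\zeta))=\Phi(\Gamma^n(-\zeta))$. But $\Gamma^n(\zeta)$ and $\Gamma^n(-\zeta)$ are distinct global minimizers. $\hfill\square$

\vspace{.2cm}
For instance, in this example a global minimizer cannot always be recovered from its position and all but one component of its velocity. The same is true of any $2n-1$ coordinates sampled at any fixed times.

The modified bi-Jacobi fields along a solution of \eqref{EL} are the solutions of the linearized equation. The \textit{multiplicity} of $0$ and $T$ as biconjugate points is the dimension of the space of such fields which vanish at both times together with their covariant derivatives. It is at most $2n$.

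\begin{corollary}\label{cor: mult}
Along the global minimizer $q_*$ of Theorem \ref{thm: sharp}, the points $0$ and $T$ are biconjugate with multiplicity $2n$.
\end{corollary}

\textit{Proof:} The multiplicity is the dimension of the kernel of the differential of the bi-exponential map $(\ddot q(0),q^{(3)}(0))\mapsto Tq(T)$ at the initial conditions of $q_*$. If that differential were non-zero, the fiber over $\eta$ would lie locally in a hypersurface of $\R^{2n}$. By \eqref{EL}, the map $q\mapsto(\ddot q(0),q^{(3)}(0))$ from $\M$ to this fiber is continuous and injective. This would contradict Theorem \ref{thm: sharp}. $\hfill\square$

\subsection{Manifolds of global minimizers of $J$}

The set $\X^n$ has dimension $n$, and it needs $2n$ measurements because it branches. We now show that the dimension of $\M$ can itself come within $3$ of the bound $2n$, with real-analytic data. Recall that the Stiefel manifold $O(n)/O(n-2)$ has dimension $2n-3$.

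\begin{theorem}\label{thm: stiefel}
Let $n\ge2$ and $T>0$. There are an $O(n)$-invariant real-analytic metric on $S^n$ and an $O(n)$-invariant real-analytic potential $V\ge0$ such that the following holds for curves which start at rest at one pole and end at rest at the other. The orbit of every $q\in\M$ is a copy of $O(n)/O(n-2)$ contained in $\M$. For every $\tau\in[0,T]$, this orbit contains an $(n-2)$-sphere of global minimizers (two, if $n=2$) which are at $q(\tau)$ at time $\tau$.
\end{theorem}

\textit{Proof:} Take $T=1$. Write the metric as $dr^2+h(r)^2g_{S^{n-1}}$ with $r\in[0,1]$, and take $V=V(r)$. Call a curve \textit{radial} if it lies in a closed geodesic through the poles. Radial curves in $\Omega$ lift to functions $r:[0,1]\to\R$ which go from rest at $0$ to rest at an odd integer. Their action is $\int(\frac12\ddot r^2+V(r))\,dt$, with $V$ extended to be even and $2$-periodic. It does not depend on $h$. We will arrange that no global minimizer is radial.

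\textit{The potential.} Let $V_\delta$ be smooth with $0\le V_\delta\le20$, with $V_\delta(\frac12)=0$, and with $V_\delta=20$ on $[0,1]\setminus(\frac12-\delta,\frac12+\delta)$. Let $r_\delta$ minimize among radial curves. Moving a distance $d$ from rest to rest in time $s$ requires $\frac12\int\ddot r^2\ge6d^2/s^3$, with equality only for the cubic polynomial. Comparison with $r_0=3t^2-2t^3$ shows that $r_\delta$ has action at most $26$. Along a sequence $\delta\to0$, it therefore converges weakly in $H^2$ and strongly in $C^1$ to some $r$. By Fatou's lemma,
\begin{equation}\label{fatou}
\frac12\int_0^1\ddot r^2\,dt\le6+20|Z|,\qquad Z=\{t:r(t)\in\tfrac12+\mathbb Z\}.
\end{equation}
Suppose that $Z$ has positive measure. Then $\dot r=0$ almost everywhere on $Z$. Let $s_1$ and $1-s_2$ be the first and last points of $Z$ at which $\dot r=0$. Then $s_1+s_2\le1-|Z|$, and
$$\frac12\int_0^1\ddot r^2\,dt\ge\frac32(s_1^{-3}+s_2^{-3})\ge24(1-|Z|)^{-3}\ge24+72|Z|.$$
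This contradicts \eqref{fatou}. So $|Z|=0$, and \eqref{fatou} forces $r=\pm r_0$. Changing signs, we may assume $r=r_0$.

Before it first enters the well $|r-\frac12|<\delta$, and after it last leaves, $r_\delta$ is given by cubic polynomials which converge to $r_0$. Hence $\dot r_\delta>0$ on $(0,1)$ for small $\delta$. The quantity
$$\mathcal H=V_\delta(r_\delta)-\tfrac12\ddot r_\delta^2+\dot r_\delta r_\delta^{(3)}$$
is constant by \eqref{EL}, and evaluation at $t=0$ shows that $\mathcal H\to20-18=2$. The well is crossed in time $O(\delta)$, with $\dot r_\delta\ge1$. On entry $\ddot r_\delta\to\ddot r_0(\frac12)=0$, and inside the well the conservation law gives $|r_\delta^{(3)}|\le C(1+\ddot r_\delta^2)$. So $\ddot r_\delta\to0$ throughout the well. At the time when $r_\delta=\frac12$, we obtain
$$\dot r_\delta^2\,\frac{d}{dt}\Big(\frac{\ddot r_\delta}{\dot r_\delta}\Big)=\dot r_\delta r_\delta^{(3)}-\ddot r_\delta^2=\mathcal H-\tfrac12\ddot r_\delta^2\longrightarrow2.$$
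Fix a small $\delta$ for which this is positive, and write $V=V_\delta$ and $r=r_\delta$.

\textit{The metric.} Let $\beta\ge0$ be a non-zero smooth function, supported so near $\frac12$ that $\frac{d}{dt}(\ddot r/\dot r)>0$ whenever $r(t)\in\operatorname{supp}\beta$. Define $h$ by
$$h(r)^{-2}=k(r):=\pi^2\sin^{-2}(\pi r)+\lambda\beta(r),\qquad\lambda>0.$$
This is a round sphere with a neck at the equator. Choose $m\in C_c^\infty(0,1)$ equal to $1$ whenever $r(t)\in\operatorname{supp}\beta$. Consider the admissible curve $(r(t),\vartheta(t))$, where $\vartheta$ is the angle along a great circle of $S^{n-1}$ and $\dot\vartheta=s\,k(r)m$ for a small constant $s$. Its squared acceleration is
$$(\ddot r-hh'\dot\vartheta^2)^2+h^{-2}\Big(\frac{d}{dt}(h^2\dot\vartheta)\Big)^2=\big(\ddot r+\tfrac12s^2k'(r)m^2\big)^2+s^2k(r)\dot m^2.$$
Its action therefore differs from that of $r$ by
$$\frac{s^2}{2}\int_0^1\big(k(r)\dot m^2+\ddot r\,k'(r)m^2\big)dt+O(s^4).$$
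The integral is affine in $\lambda$, with slope
$$\int_0^1\ddot r\,\beta'(r)\,dt=-\int_0^1\beta(r)\,\frac{d}{dt}\Big(\frac{\ddot r}{\dot r}\Big)dt<0.$$
Choosing $\lambda$ large and then $s$ small, we obtain a curve whose action is less than the radial minimum.

This strict inequality survives $C^0$-small changes of $V$ and $C^1$-small changes of $\log(\pi h/\sin\pi r)$. We may thus replace $V$ by a non-negative polynomial in $\cos\pi r$, and $h$ by $\pi^{-1}\sin(\pi r)\exp\big(\sin^2(\pi r)\,p(\cos\pi r)\big)$ for a polynomial $p$. The metric and potential are then real-analytic, and no global minimizer is radial.

\textit{The orbits.} The group $O(n)$ preserves $J$ and the boundary data, so it acts on $\M$. A curve $q\in\M$ is determined by the two vectors $\frac{D}{dt}\dot q(0)$ and $\frac{D^2}{dt^2}\dot q(0)$ at the initial pole. If they were linearly dependent, a conjugate of $O(n-1)$ would fix $q$, and $q$ would be radial. So they are independent, and the stabilizer of $q$ is conjugate to $O(n-2)$. The stabilizer of the point $q(\tau)$ is either $O(n)$ or a conjugate of $O(n-1)$. In both cases it contains a conjugate of $O(n-1)$ which contains the stabilizer of $q$. The orbit of $q$ under that subgroup is the required sphere $O(n-1)/O(n-2)$. $\hfill\square$

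\section{Conclusion}

We have shown that the worst-case number of continuous measurements needed to identify a global minimizer of the variational obstacle avoidance problem in dimension $n$ is exactly $2n$. The upper bound is Goodman's uniqueness result. The matching lower bound holds for a smooth, compactly supported potential on Euclidean space, in every neighborhood of one minimizer. With real-analytic data and $n\ge2$, we also obtained manifolds of global minimizers of dimension $2n-3$. We have not determined whether $2n$ measurements can be necessary for real-analytic data or for $V\equiv0$. Nor have we determined the largest possible dimension of $\M$, which by our results lies between $\max(n,2n-3)$ and $2n$.

\end{document}
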